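\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{eucal}
\usepackage{hyperref}

\newcommand{\bcX}{{\boldsymbol{\mathscr{X}}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{^\top}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Prad}{\Psi_{\mathrm{rad}}}
\newcommand{\Pber}{\Psi_{\mathrm{Ber}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}

\title{The Computational Price of Unaligned Observations\\ in Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Kolda and Zhang decompose tensors with unaligned observations by modeling the time mode in a reproducing kernel Hilbert space (RKHS). This paper studies the worst-case time needed to solve their least squares problem globally. We fix the number of features, a rank no larger than that number, and a number $m\ge3$ of visits per subject. Let $w$ bound the delay of a visit from its schedule, let $\kappa$ bound the ratio of the constraint radius to the norm of the data, and let $\eps\ge1/\kappa$ be the accuracy in relative loss. Up to factors polynomial in $\kappa$ and the input length, and along regularly growing parameter sequences, the optimal time is $(1/\eps)^{\Theta(d)}$ for the radial kernel, where $d=\log\kappa/(\log\log\kappa+\log(1/w))$. For the Bernoulli polynomial kernel and small fixed $\eps$, it is $\exp(\Theta(w^{3/4}\kappa^{1/2}))$. The upper bounds are unconditional. The lower bounds assume the randomized Exponential Time Hypothesis (ETH) and its gap version, respectively, and apply even to algorithms that ignore the RKHS constraint. Under ETH, we also rule out polynomial time at accuracy $1/\kappa$, for any fixed $w>0$, with every continuous stationary kernel of infinite rank.
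\end{abstract}

\section{Introduction}\label{sec:intro}

Longitudinal studies record several features of each subject over time, and different subjects are rarely seen on the same days. The data form a tensor with unaligned observations, $\bcX_{ij}(t)$, with subjects $i\in[n]$, features $j\in[p]$ and times $t\in T_i\subset[0,1]$. Recently, Tang, Kolda and Zhang \cite{TKZ} proposed to fit such data by a canonical polyadic (CP) model whose time factors lie in an RKHS $\cH$. With the $\ell_2$ loss, divided by the sum of squares $\|\bcX\|^2$ of the observations, their problem is
\begin{equation}\label{eq:main}
\OPT_\lambda=\inf_{\substack{\|a_r\|\|b_r\|\|\xi_r\|_\cH\le\lambda\\ r=1,\dots,R}}\ \frac1{\|\bcX\|^2}\sum_{i=1}^n\sum_{j=1}^p\sum_{t\in T_i}\Big(\bcX_{ij}(t)-\sum_{r=1}^R(a_r)_i(b_r)_j\xi_r(t)\Big)^2 .
\end{equation}
They work with the radial kernel and the Bernoulli polynomial kernel, develop alternating, sketched and stochastic gradient algorithms, and bound the cost of one iteration of each. Their convergence statement concerns $R=1$ and a starting point close to a global minimizer. This leaves open how far these results can be strengthened toward a bound on the total cost of solving \eqref{eq:main}.

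There is reason to hope for a polynomial bound. Smoothness ties the time points together, and a ball of the radial RKHS has sub-logarithmic effective dimension. The misalignment may also be slight. The two applications in \cite{TKZ} suggest the following designs.

\begin{Example}[Scheduled visits]\label{ex:schedule}
All subjects share a schedule of $m$ visits, and each visit takes place with a delay of at most $w$. We call $w$ the jitter. The observations become aligned as $w\to0$.
\end{Example}

\begin{Example}[Unscheduled visits]\label{ex:free}
Each subject is seen at $m$ arbitrary times. Our bounds for this design are those for Example~\ref{ex:schedule} with $w$ constant.
\end{Example}

This paper gives matching lower and upper bounds for both designs, with $m\ge3$ and $R\le p$ fixed. Suppose that $\lambda\le\kappa\|\bcX\|$ and that \eqref{eq:main} is to be solved to additive accuracy $\eps\ge1/\kappa$. The relevant exponents are
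\begin{equation}\label{eq:psi}
\Prad=d\log\frac1\eps\quad\text{with}\quad d=\frac{\log\kappa}{\log\log\kappa+\log(1/w)},\qquad\text{and}\qquad\Pber=w^{3/4}\kappa^{1/2}.
\end{equation}
Table~\ref{tab:main} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}\toprule
\textbf{Kernel}&\textbf{Accuracy}&\textbf{Total Time}&\textbf{Lower Bound Assumes}\\\midrule
Radial&$1/\kappa\le\eps\le1/2$&$\exp(\Theta(\Prad))$&randomized ETH\\
Bernoulli&small fixed $\eps$&$\exp(\Theta(\Pber))$&randomized Gap-ETH\\\bottomrule
\end{tabular}
\caption{Worst-case complexity of \eqref{eq:main}, up to factors polynomial in $\kappa$ and the input length (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bounds hold along the regular parameter sequences defined in Section~\ref{sec:lower}.}\label{tab:main}
\end{table}

Aligned data can be decomposed in polynomial time in this setting. With any fixed jitter $w>0$, the radial problem at accuracy $1/\kappa$ instead has the quasi-polynomial complexity
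\[
\exp\big(\Theta(\log^2\kappa/\log\log\kappa)\big)
\]
under ETH, already for $R=p=1$ and three visits. It is polynomial at the coarser accuracy $\eps\ge(w/\log\kappa)^{O(1)}$. For the Bernoulli kernel at small fixed accuracy, jitter $w=\kappa^{-\beta}$ allows polynomial time if $\beta\ge2/3$, and under Gap-ETH it requires time exponential in a power of $\kappa$ if $\beta<2/3$.

The lower bounds rest on storing a combinatorial choice in the \emph{zeros} of the time factor. The radial kernel provides only about $d$ degrees of freedom, so a reduction that stores one bit in each cannot prove more than $2^{O(d)}=\kappa^{o(1)}$. The position of a zero, however, can store order $\log(1/\eps)$ bits, and unaligned subjects can test pairs of positions. The same construction covers random visit times (Corollary~\ref{cor:random}) and excludes polynomial time for a broad class of other kernels (Theorem~\ref{thm:kernels}).

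\subsection{Literature Review}

An RKHS model for aligned functional tensors was analyzed in \cite{HSZ}, and unaligned versions were introduced in \cite{LKZW,TKZ}. Subsequent work \cite{FP,BK} accelerates the unaligned update of the functional mode by preconditioned conjugate gradients. That update is a convex subproblem. We are not aware of earlier lower bounds, or of global algorithms with comparable guarantees, for \eqref{eq:main}.

The closest hardness results have no functional mode. Best rank-one tensor approximation is NP-hard \cite{HL} when all three dimensions grow. Gillis and Glineur \cite{GG} proved NP-hardness of rank-one matrix approximation with missing entries by a reduction from bicliques. Razenshteyn, Song and Woodruff \cite{RSW} proved a $2^{\Omega(r)}$ bound at constant accuracy for weight matrices with $r$ distinct columns, under an average-case form of ETH. As in these works, we encode a graph problem in the magnitudes of the entries of a factor. Our Bernoulli bound is closest in spirit to \cite{RSW}, and adds the restriction to three scheduled visits and the sharp dependence on $w$ and $\kappa$. Our radial bound lies beyond the one-bit encodings of \cite{GG,RSW}, for the reason given above. A lower bound with base $1/\eps$ is known for the different problem of sparse low-rank approximation \cite{WY}.

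Several ingredients are borrowed. Grouping clauses is the standard route from ETH to clique lower bounds \cite{CHKX}. The multilinear formula for the independence number appears in \cite{ABPR}, and our passage from rank one to rank $R$ uses simultaneous diagonalization \cite{LRA}. Sketching followed by a polynomial system solver was used for weighted low-rank approximation in \cite{RSW,BWZ}. For fixed $w$ and $\eps=1/\kappa$, the exponents \eqref{eq:psi} have the order of the metric entropies of the two unit balls at scale $1/\kappa$ \cite{Kuhn,BS}. The net in Section~\ref{sec:ber} is a constructive form of the bound in \cite{BS}.

\section{Notation and Preliminaries}\label{sec:prelim}

The integers $m\ge3$ and $1\le R\le p$ are fixed. Constants $c,C$ may depend on them and may change from line to line. Logarithms are natural, and $e_1,e_2,\dots$ are coordinate vectors. We write $A=[a_1,\dots,a_R]$, $B=[b_1,\dots,b_R]$ and $\Xi=[\xi_1,\dots,\xi_R]$. The parameters are rational and satisfy
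\[
0<w\le\frac1{2m},\qquad\kappa\ge16,\qquad\frac1\kappa\le\eps\le\frac12 .
\]
The schedule is $s_l=(l-1)/m$, with windows $I_l=[s_l,s_l+w]$ for $l\in[m]$. The class $\mathcal P(w,\kappa)$ consists of the instances of \eqref{eq:main} in which every $T_i$ consists of one point from each window and $0<\lambda\le\kappa\|\bcX\|$. Times, observations and $\lambda$ are rational. We count bit operations, and $\poly$ denotes a polynomial in $\kappa$ and the input length.

An \emph{$\eps$-solution} is a feasible point of \eqref{eq:main} with loss at most $\OPT_\lambda+\eps$. Our algorithms return $\eps$-solutions, while our lower bounds concern an easier task. Let $\OPT_\infty$ be the infimum of the loss over all vectors $a_r,b_r$ and all functions $\xi_r$. An \emph{$\eps$-estimate} is any number in $[\OPT_\infty-\eps,\OPT_\lambda+\eps]$. Every rank-$R$ fit with loss at most $\OPT_\lambda+\eps$, feasible or not, yields one by evaluating its loss and rounding down.

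Next, we recall the two kernels. For the radial kernel $\KK(s,t)=e^{-(s-t)^2}$, the space $\cH$ consists of the functions with finite norm
\begin{equation}\label{eq:radnorm}
\Big\|e^{-t^2}\sum_{j\ge0}c_jt^j\Big\|_\cH^2=\sum_{j\ge0}\frac{j!}{2^j}c_j^2;
\end{equation}
see \cite{SHS}. The Bernoulli polynomial kernel is rational at rational arguments. It reproduces the Sobolev space of order two on $[0,1]$ with the norm \cite[Section 2.3]{Gu}
\begin{equation}\label{eq:bernorm}
\|\xi\|_\cH^2=\Big(\int_0^1\xi\Big)^2+\Big(\int_0^1\xi'\Big)^2+\int_0^1(\xi'')^2 .
\end{equation}
In both cases, the functions in the unit ball are bounded by $C$ and are $C$-Lipschitz.

We use two standard hypotheses, both for randomized algorithms that succeed with probability $2/3$. \emph{ETH} states that, for some $c_0>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(e^{c_0N})$ \cite{IPZ}. \emph{Gap-ETH} \cite{Dinur,MR} states the same, for some $\gamma\in(0,1)$, about distinguishing satisfiable formulas from those in which no assignment satisfies more than $(1-\gamma)N$ clauses. In Gap-ETH one may assume that each variable occurs a bounded number of times \cite{PY}.

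Finally, the algorithms use three published facts.
\begin{itemize}
\item[(F1)] Let $\psi_i(\theta)\in[0,1]$ be ratios of polynomials of bounded degree, with positive denominators, on a set of parameters $\theta\in\RR^M$. The family of maps $i\mapsto\psi_i(\theta)$ has pseudo-dimension $O(M)$ \cite{GJ}. Hence, for any distribution of $i$, an independent sample of size $(M/\eps)^{O(1)}$ estimates $\mathbb E\psi_i(\theta)$ within $\eps/10$ for all $\theta$ at once, with probability at least $2/3$ \cite{Haussler}.
\item[(F2)] A sentence $\exists u\in\RR^{M_1}\,\forall\mu\in\RR^{M_2}\,(\cdots)$, given by a Boolean formula in $k$ polynomial inequalities of degree at most $s\ge2$, can be decided in time $(ks)^{O(M_1M_2)}$ times a polynomial in its bit length \cite{Renegar}.
\item[(F3)] Convex quadratic programs with linear constraints and rational data can be solved exactly in polynomial time \cite{KTK}.
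\end{itemize}

\section{Lower Bounds for Tensor Decomposition with Unaligned Observations}\label{sec:lower}

To show that the dependence on each parameter is sharp, we let $w$ and $\eps$ vary with $\kappa$. Write $\Psi$ for the exponent in \eqref{eq:psi} that belongs to the kernel at hand. A sequence $(\kappa_j,w_j,\eps_j)$ with $\kappa_j=2^j$ is \emph{regular} if it is computable in time $\kappa_j^{O(1)}$, if $\Psi_{j+1}\le2\Psi_j$ for large $j$, and if $\Psi_j/\log\kappa_j\to\infty$. The last condition says that $e^{\Psi}$ is not absorbed by the polynomial factor.

\begin{theorem}\label{thm:lower}
Fix $m\ge3$ and $1\le R\le p$.
\begin{itemize}
\item[(a)] Take the radial kernel and assume ETH. There is $c>0$ such that, along any regular sequence, no algorithm computes $\eps$-estimates on $\mathcal P(w,\kappa)$ in time $\poly\cdot\exp(c\Prad)$.
\item[(b)] Take the Bernoulli kernel and assume Gap-ETH. There are $c,\eps_0>0$ such that, along any regular sequence with $\eps_j\le\eps_0$ for large $j$, no algorithm computes $\eps$-estimates on $\mathcal P(w,\kappa)$ in time $\poly\cdot\exp(c\Pber)$.
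\end{itemize}
\end{theorem}

\begin{remark}
At polynomial precision, one iteration of any algorithm in \cite{TKZ} takes polynomial time. Theorem~\ref{thm:lower} therefore bounds from below the worst-case number of iterations, summed over restarts, needed to reach loss $\OPT_\lambda+\eps$. This holds for every polynomial-time rule for initialization, sketching and step sizes. Since feasibility is not required, it also holds when a penalty replaces the constraint.
\end{remark}

\subsection{Encoding a Graph via Zeros of the Functional Mode}\label{sec:graph}

Let $G=(V,E)$ be a graph with $V\ne\emptyset$ and independence number $\alpha(G)$. Choose reference times $t_l\in I_l$ for $l\in[m]$, two times $v'\in I_2$ and $v''\in I_3$ for each vertex $v$, and an integer $Y\ge1$. Put $T(u,v)=\{t_1,u',v'',t_4,\dots,t_m\}$. The tensor has three kinds of subjects. We list the values of a feature as a vector in $\RR^m$, and all features not mentioned are zero.
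\begin{itemize}
\item Each vertex $v$ gives one subject with times $T(v,v)$, whose first feature is $e_1$.
\item Each edge $uv$, oriented arbitrarily, gives two subjects with times $T(u,v)$, whose first features are $e_2$ and $e_3$.
\item Each $r\in[R]$ gives a calibration subject with times $\{t_1,\dots,t_m\}$, whose $r$th feature is $Y(e_1+(r-1)e_2)$.
\end{itemize}
Only the second and third visits are unaligned. Set $U=|V|+2|E|$ and $\nu=|V|+|E|$.

A vertex subject rewards the time factor for vanishing at $v'$ and $v''$. The two edge subjects penalize it for vanishing at both $u'$ and $v''$, and their total loss is insensitive to the ratio of the two values. This insensitivity matters because we can prescribe the zeros of a very smooth function but not its other values. For $D\ge1$, call $\xi$ a \emph{$D$-selector} of $S\subseteq V$ if
\[
(\xi(t_1),\dots,\xi(t_m))\T=e_1,\qquad\xi(v')=\xi(v'')=0\ \ (v\in S),\qquad|\xi(v')|,|\xi(v'')|\ge D\ \ (v\notin S).
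\]
We say that $S$ has \emph{$D$-cost at most $L$} if it has a $D$-selector of norm at most $L$, and if each vector $e_1+(r-1)e_2$, $r\in[R]$, is interpolated at $t_1,\dots,t_m$ by a function of norm at most $L$.

\begin{proposition}\label{prop:graph}
There is $C_1\ge1$ such that the following hold for any kernel.
\begin{itemize}
\item[(i)] If $Y\ge C_1\sqrt U$, then $\|\bcX\|^2\,\OPT_\infty\ge\nu-\alpha(G)-C_1U^{3/2}/Y$.
\item[(ii)] If an independent set $S$ has $D$-cost at most $L$ and $\lambda\ge L\|\bcX\|$, then $\|\bcX\|^2\,\OPT_\lambda\le\nu-|S|+U/D^2$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:graph}. We apply the proposition to distinguish $\alpha(G)=k$ from $\alpha(G)\le k-g$, where $0<g\le U$. Set
\[
\rho=U/g,\qquad D=\lceil2\sqrt\rho\,\rceil,\qquad Y=\lceil4C_1\rho\sqrt U\,\rceil,\qquad\lambda=\kappa\lfloor\|\bcX\|\rfloor .
\]
The instance lies in $\mathcal P(w,\kappa)$, both error terms in Proposition~\ref{prop:graph} are at most $g/4$, and $\|\bcX\|^2\le U+R^3Y^2\le C\rho^2U$. Suppose that every independent set of size $k$ has $D$-cost at most $L$, and that $\kappa\ge2L$. Then the upper bound on $\OPT_\lambda$ in the first case and the lower bound on $\OPT_\infty$ in the second differ by at least $g/(2\|\bcX\|^2)\ge c\rho^{-3}$. Consequently, for a constant $c_2>0$, even a $2\eps$-estimate distinguishes the two cases whenever
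\begin{equation}\label{eq:cond}
\eps\le c_2\rho^{-3}\qquad\text{and}\qquad\kappa\ge2L .
\end{equation}

\subsection{Reduction from Satisfiability}\label{sec:sat}

\paragraph{The Graph.}
Split the $N$ clauses of a 3-CNF formula into $k\le N$ nonempty groups of at most $\lceil N/k\rceil$ clauses. A vertex is a choice of one literal from each clause of one group, with no two literals complementary. We may assume that every group has a vertex, since otherwise the formula is unsatisfiable. Join two vertices if they belong to the same group or contain complementary literals. Then $\alpha(G)\le k$, with equality exactly when the formula is satisfiable. If $k=N$, then $\alpha(G)$ is the largest number of simultaneously satisfiable clauses. Each group has at most $Q=3^{\lceil N/k\rceil}$ vertices, so $U\le|V|^2\le(kQ)^2$.

\paragraph{The Times.}
Label the vertices of group $h\in[k]$ by distinct pairs $v=(h,q)$ with $q\in\{0,\dots,Q-1\}$, and set
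\begin{equation}\label{eq:times}
t_l=s_l,\qquad v'=s_2+\tau_v,\qquad v''=s_3+\tau_v,\qquad\tau_v=\frac w{2k}\Big(2h-1+\frac qQ\Big).
\end{equation}

\begin{proposition}\label{prop:cost}
There is $C_3\ge1$ such that, with the times \eqref{eq:times}, every set with at most one vertex per group has $D$-cost at most
\[
L=DQ\,(k/w)^{C_3k}\quad\text{(radial kernel)},\qquad L=C_3D\,(kQ)^2w^{-3/2}\quad\text{(Bernoulli kernel)}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:cost}. The radial bound is only linear in $Q$, although there are up to $Q^k$ ways to choose one vertex from each group. This is the source of the quasi-polynomial lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the algorithm exists, and take a formula with $N$ clauses, $N$ large. Choose the least $j$ with $\Psi_j\ge C_0N$, where $C_0$ is specified below, and drop the index $j$. Rounding the real quantities in these choices affects only constants. Regularity gives
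\[
C_0N\le\Psi\le2C_0N,\qquad\log\kappa=o(N).
\]
We will choose $k$ so that \eqref{eq:cond} holds and $Q\le\kappa$. The instance is then built in time $(N\kappa)^{O(1)}$, and the formula is decided in time $\exp(2cC_0N+o(N))$. This contradicts the hypothesis if $c<c_0/(2C_0)$.

(a) Take $g=1$, $k=\lfloor d/(2C_3)\rfloor$ and $C_0=100C_3$. By \eqref{eq:psi} and $\eps\ge1/\kappa$,
\[
d\ge\frac\Psi{\log\kappa}\to\infty,\qquad\frac{\log(1/\eps)}{\log\log\kappa}\ge\frac\Psi{\log\kappa}\to\infty .
\]
Thus $k\ge d/(4C_3)$ for large $N$. Also $k\le d=\Psi/\log(1/\eps)=o(N)$ and $k\le\log\kappa=\eps^{-o(1)}$. It follows that
\[
(k/w)^{C_3k}\le\exp\Big(\frac d2\big(\log\log\kappa+\log(1/w)\big)\Big)=\kappa^{1/2},\qquad\frac Nk\le\frac{4C_3\Psi}{C_0d}=\frac1{25}\log\frac1\eps .
\]
Hence $Q\le3\eps^{-1/20}$, and $kQ\le\eps^{-1/10}$ for large $N$. Now $\rho=U\le\eps^{-1/5}$ and $\eps\to0$, which gives the first condition in \eqref{eq:cond}. Since $D\le3kQ$, Proposition~\ref{prop:cost} gives $L\le3\eps^{-1/5}\kappa^{1/2}\le3\kappa^{7/10}$, and the second condition follows.

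(b) Take $k=N$, $Q=3$ and $g=\gamma N$. The variables occur a bounded number of times, so $N\le U\le CN$. Thus $\rho\le\rho_0$ for a constant $\rho_0$, and $D$ is bounded. The first condition in \eqref{eq:cond} holds with $\eps_0=c_2\rho_0^{-3}$. Since $\Psi^2=w^{3/2}\kappa$, Proposition~\ref{prop:cost} gives $L\le CN^2w^{-3/2}\le C\kappa/C_0^2$. The second condition holds for a large enough constant $C_0$.
\end{proof}

\subsection{Random Visit Times and General Kernels}

The difficulty does not depend on carefully chosen visit times.

\begin{corollary}\label{cor:random}
Let all delays be drawn independently and uniformly from $\{w\,q/\kappa^3:q=0,\dots,\kappa^3\}$, and let an adversary then choose the observed values and $\lambda\le\kappa\|\bcX\|$. Under the assumptions of Theorem~\ref{thm:lower}, its time bounds also hold for algorithms that compute $\OPT_\lambda$ within $\eps$, for every $n$ and every adversary, with probability $2/3$ over the delays and their own randomness.
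\end{corollary}

Nor does it depend on the two kernels used in \cite{TKZ}.

\begin{theorem}\label{thm:kernels}
Assume ETH, and fix $m\ge3$, $1\le R\le p$ and $0<w\le1/(2m)$. Let $\KK$ be a continuous kernel whose RKHS contains an infinite-dimensional space of functions that are real analytic on $(0,1)$. Then no algorithm computes $(1/\kappa)$-estimates on $\mathcal P(w,\kappa)$, for all $\kappa$, in time $\poly$. This applies to every stationary kernel $\KK(s,t)=\int_{[0,\infty)}\cos(\omega(s-t))\,d\pi(\omega)$ for which the finite measure $\pi$ has infinite support.
\end{theorem}

\begin{remark}
The discussion in \cite{TKZ} contrasts the RKHS model with a fixed polynomial or Fourier basis. For such a basis, a grid search over the coefficients and over $B$ takes time $\poly$, by \eqref{eq:perturb} below. A stationary kernel has finite rank exactly when $\pi$ has finite support. Under ETH, therefore, no stationary kernel of infinite rank shares this tractability.
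\end{remark}

Both results are proved in Appendix~\ref{app:ext}.

\section{Algorithms Matching the Lower Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Fix $m,p,R$. Suppose that $|T_i|\le m$ for all $i$, that $\lambda\le\kappa\|\bcX\|$, and that all observed times lie in at most $2m$ given subintervals of $[0,1]$ of length $w$.
\begin{itemize}
\item[(a)] For the radial kernel, an $\eps$-solution can be found with probability at least $2/3$ in time $\poly\cdot\exp(C\Prad)$.
\item[(b)] For the Bernoulli kernel, an $\eps$-solution can be found deterministically in time $\poly\cdot\exp(C\Pber/\sqrt\eps)$.
\end{itemize}
\end{theorem}

The theorem covers $\mathcal P(w,\kappa)$. It covers Example~\ref{ex:free} with $w=1/(2m)$, and it gives time $\poly$ for aligned data with $w=1/(2m\kappa^2)$. The rest of this section proves it.

By rescaling, we may write the constraints as $\|a_r\|\le\lambda$, $\|b_r\|\le1$ and $\|\xi_r\|_\cH\le1$. Let $F(B,\Xi)\in[0,1]$ be the loss minimized over $A$. This is a convex quadratic problem on a product of balls, so projected gradient descent solves it within $\eps/10$ in time $\poly$. Suppose that each $b_r$ moves by at most $\delta\le1$ in norm, and each $\xi_r$ by at most $\delta$ at the observed times. For every feasible $A$, the fitted tensor then moves by at most $C\lambda\delta$ in norm. Hence $\sqrt F$ changes by at most $C\kappa\delta$, and
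\begin{equation}\label{eq:perturb}
|F(B,\Xi)-F(\tilde B,\tilde\Xi)|\le C\kappa\delta .
\end{equation}
We take $\delta=c\eps/\kappa\ge c\kappa^{-2}$, with $c$ so small that all uses of \eqref{eq:perturb} below cost at most $\eps/2$ in total.

\subsection{Radial Kernel: Computation via Sketching of Subjects}

\paragraph{Reduce the Functional Mode.}
Let $\cH_J=\{e^{-t^2}P(t):\deg P<J\}$ with $J=\lceil C\log\kappa\rceil$. By \eqref{eq:radnorm} and the Cauchy--Schwarz inequality, orthogonal projection onto $\cH_J$ changes a function in the unit ball by at most $(\sum_{j\ge J}2^j/j!)^{1/2}\le\delta$ on $[0,1]$.

Next, place $q=\lceil C_4(1+d)\rceil$ equally spaced nodes in each given interval. Let $\mathcal V$ be the orthogonal complement in $\cH_J$ of the functions that vanish at all nodes, so $\dim\mathcal V\le2mq$. The residual $f$ of a further projection onto $\mathcal V$ has norm at most one and has $q$ zeros in each interval. The reproducing property gives
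\[
|f^{(q)}(t)|^2\le\partial_s^q\partial_t^q\KK(s,t)\big|_{s=t}=(2q)!/q!\le4^qq! .
\]
By the interpolation remainder formula and $w\le1/4$, on these intervals
\[
|f|\le\frac{(2w)^q}{\sqrt{q!}}\le\exp\Big(-\frac q2\big(\log(q/e)+\log(1/w)\big)\Big).
\]
For $C_4\ge2e$ we have $\log(q/e)+\log(1/w)\ge\frac12(\log\log\kappa+\log(1/w))$. This is clear if $\log(1/w)\ge\log\log\kappa$. Otherwise $d\ge\frac12\sqrt{\log\kappa}$, so $q/e\ge\sqrt{\log\kappa}$. Therefore $|f|\le\kappa^{-C_4/4}\le\delta$ for large $C_4$. Projections do not increase the norm, so by \eqref{eq:perturb} we may restrict each $\xi_r$ to $\mathcal V$.

The inner product and the conditions defining $\mathcal V$ are rational in the coefficients of $P$. Gram--Schmidt orthogonalization thus gives, in time $\poly$, an orthogonal basis of $\mathcal V$ with rational coefficients and norms in $[1/2,1]$. Let $u$ collect the entries of $B$ and the coordinates of the $\xi_r$. The feasible set $\mathcal U$ is defined by $2R$ inequalities, each bounding a positively weighted sum of squares of coordinates, and all coordinates lie in $[-2,2]$. At the observed times, we replace $e^{-t^2}$ by a rational number with relative error at most $\delta$, again using \eqref{eq:perturb}.

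\paragraph{Sketch the Subjects.}
Let $x_i$ be the vector of observations of subject $i$. Subjects with $x_i=0$ receive zero loadings and are removed. The fit of $x_i$ is $\Phi_i(u)a$, where $a\in\RR^R$ is the $i$th row of $A$ and the entries of $\Phi_i(u)$ are quadratic in $u$. For $\mu\in(0,\infty)^R$, put
\[
\psi_i(u,\mu)=\frac{\min_a\big\{\|x_i-\Phi_ia\|^2+a\T\diag(\mu)a\big\}}{\|x_i\|^2}=1-\frac{x_i\T\Phi_i(\Phi_i\T\Phi_i+\diag(\mu))^{-1}\Phi_i\T x_i}{\|x_i\|^2}.
\]
Strong duality holds for the problem in $A$, because $A=0$ is strictly feasible. It gives
\[
F(u)=\sup_{\mu>0}\Big\{\sum_i\frac{\|x_i\|^2}{\|\bcX\|^2}\psi_i(u,\mu)-\frac{\lambda^2}{\|\bcX\|^2}\sum_r\mu_r\Big\},
\]
where concavity of the dual function lets us omit the boundary of the orthant. By Cramer's rule, the $\psi_i$ satisfy (F1) with $M=R(p+\dim\mathcal V+1)=O(1+d)$. Draw $s=(M/\eps)^{O(1)}$ subjects independently with probabilities $\|x_i\|^2/\|\bcX\|^2$. Define $\hat F(u)\in[0,1]$ by replacing the sum over $i$ with the sample average. With probability at least $2/3$, we have $|\hat F-F|\le\eps/10$ throughout $\mathcal U$.

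\paragraph{Solve the Sketched Problem.}
For a box $\mathcal B$ and a number $y$, consider the assertion that some $u\in\mathcal U\cap\mathcal B$ has $\hat F(u)\le y$. After the positive denominators are cleared, this is a sentence $\exists u\,\forall\mu$ with $O(M)$ inequalities of degree $O(s)$. Since $\mu$ has only $R$ coordinates, it can be written down and decided in time $\poly\cdot(sM)^{O(M)}$ by (F2).

Bisection finds $y\le\inf_{\mathcal U}\hat F+\eps/10$ for which the assertion holds on the full cube. Bisection of the coordinates then finds a box with sides at most $\delta/M$ on which it still holds, say with witness $u^*$. The point $\hat u$ of this box nearest the origin has no coordinate larger in absolute value than that of $u^*$. Hence $\hat u\in\mathcal U$, and $F(\hat u)\le\inf_{\mathcal U}F+3\eps/10+C\kappa\delta$. Solving for $A$ on the full data gives an $\eps$-solution.

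\paragraph{Time Complexity.}
The total time is $\poly\cdot(M/\eps)^{O(M)}$. Since $d\le\log\kappa/\log\log\kappa$, we have $M^M=\kappa^{O(1)}$. Since $1/\eps\le\kappa$, the total is $\poly\cdot(1/\eps)^{O(d)}$, which proves part (a).

\subsection{Bernoulli Kernel: Computation via Enumeration}\label{sec:ber}

\paragraph{Build a Net.}
Let $\|\xi\|_\cH\le1$, and consider one given interval. On it, $\xi$ is the sum of its affine interpolant at the endpoints and the Faber--Schauder series $\sum_{j\ge0}\sum_{l=1}^{2^j}\beta_{jl}\Lambda_{jl}$. Here $\Lambda_{jl}$ is the tent of height one on the $l$th subinterval of length $w2^{-j}$. The coefficient $\beta_{jl}$ is the value of $\xi$ at the midpoint of that subinterval minus the mean of its values at the ends. By Taylor's formula and the Cauchy--Schwarz inequality, $\beta_{jl}^2$ is at most $(w2^{-j})^3$ times the integral of $(\xi'')^2$ over the subinterval. Hence $\sum_l\beta_{jl}^2\le w^32^{-3j}$.

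Let $j_0\ge0$ be the least integer with $4^{j_0}\ge w^{3/2}/\delta$, and put $\delta_j=\delta\,2^{-\lfloor|j-j_0|/2\rfloor}$. Round the two endpoint values to multiples of $\delta$, and round each $\beta_{jl}$ toward zero to $\delta_jy_{jl}$ with $y_{jl}\in\mathbb Z$. The uniform error is at most $\delta+\sum_j\delta_j\le8\delta$. The integer vector $y_j$ has $2^j$ entries and satisfies $\|y_j\|^2\le2^{4j_0-3j+|j-j_0|}$. For $i\ge0$, integrality and the Cauchy--Schwarz inequality give, respectively,
\[
\|y_{j_0+i}\|_1\le2^{j_0-2i},\qquad\|y_{j_0-i}\|_1\le2^{j_0+3i/2}\quad(i\le j_0).
\]
In particular, $y_j=0$ for $j>3j_0/2$. For integers $a,b\ge1$, at most $\binom{2a+b}{b}$ vectors in $\mathbb Z^a$ have $\ell_1$ norm at most $b$. The logarithm of the number of choices is therefore $O((i+1)2^{j_0-2i})$ at level $j_0+i$ and $O((i+1)2^{j_0-i})$ at level $j_0-i$. These sum to $O(2^{j_0})$. We obtain an explicit list of $O(\delta^{-2})\exp(O(2^{j_0}))$ piecewise linear functions, one of which is within $8\delta$ of $\xi$ on the interval.

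\paragraph{Search the Net.}
For every choice of one listed function per interval, find the function of least RKHS norm that is within $8\delta$ of each chosen function at the observed times in its interval. By the representer theorem, this is a quadratic program of the kind in (F3). Keep the result if it exists and has norm at most one. Every $\xi$ in the unit ball is then within $16\delta$ of a kept function at all observed times. Try all $R$-tuples of kept functions and all $b_r$ in a $\delta$-net of the unit ball, solve for $A$ in each case, and return the best fit. By \eqref{eq:perturb}, it is an $\eps$-solution.

\paragraph{Time Complexity.}
There are $\delta^{-O(1)}\exp(O(2^{j_0}))$ trials, each of cost $\poly$. Since $2^{j_0}\le1+2w^{3/4}\delta^{-1/2}=O(1+\Pber/\sqrt\eps)$, part (b) follows.

\section{Discussions}

We have determined, under ETH and Gap-ETH and up to constants in the exponent, what it costs to add a global guarantee to the least squares method of \cite{TKZ} when the rank and the numbers of features and visits are fixed. The two kernels have the same cost per iteration in that method but very different global complexity. At fixed jitter and small fixed accuracy, the radial kernel admits time polynomial in $\kappa$, whereas the Bernoulli kernel requires time $\exp(\Omega(\sqrt\kappa))$. The lower bounds also apply to any solver for the general-loss formulation of \cite{TKZ} that includes the $\ell_2$ loss. We do not prove hardness for the logistic, Poisson or Beta divergence losses individually.

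The observed values in our hard instances are adversarial, so the results are compatible with fast convergence on typical data. Our algorithms serve to show that the lower bounds are sharp and are not intended for practical use, since the degrees of their polynomial factors grow with $p$ and $R$. The optimal dependence on $\eps$ for the Bernoulli kernel remains open, as do sharp lower bounds for two visits per subject and for $R>p$.

\begin{thebibliography}{99}\small
\bibitem{ABPR} J. Abello, S. Butenko, P. M. Pardalos, and M. G. C. Resende. Finding independent sets in a graph using continuous multivariable polynomial formulations. \emph{J. Global Optim.}, 21, 2001.
\bibitem{FP} M. Abouzaid et al. First Proof. arXiv:2602.05192, 2026.
\bibitem{BWZ} F. Ban, D. Woodruff, and Q. Zhang. Regularized weighted low rank approximation. In \emph{NeurIPS}, 2019.
\bibitem{BS} M. S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2, 1967.
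\bibitem{BK} J. J. Brust and T. G. Kolda. Fast and accurate CP-HIFI tensor decompositions: Exploiting Kronecker structure. arXiv:2603.25691, 2026.
\bibitem{CHKX} J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.}, 72, 2006.
\bibitem{Dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{GG} N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.}, 32, 2011.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18, 1995.
\bibitem{Gu} C. Gu. \emph{Smoothing Spline ANOVA Models}. Springer, 2nd edition, 2013.
\bibitem{HSZ} R. Han, P. Shi, and A. R. Zhang. Guaranteed functional tensor singular value decomposition. \emph{J. Amer. Statist. Assoc.}, 119, 2024.
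\bibitem{Haussler} D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Inform. and Comput.}, 100, 1992.
\bibitem{HL} C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60, 2013.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. \emph{Soviet Math. Dokl.}, 20, 1979.
\bibitem{Kuhn} T. K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity}, 27, 2011.
\bibitem{LKZW} B. W. Larsen, T. G. Kolda, A. R. Zhang, and A. H. Williams. Tensor decomposition meets RKHS: Efficient algorithms for smooth and misaligned data. arXiv:2408.05677, 2024.
\bibitem{LRA} S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.}, 14, 1993.
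\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.}, 43, 1991.
\bibitem{RSW} I. Razenshteyn, Z. Song, and D. P. Woodruff. Weighted low rank approximations with provable guarantees. In \emph{STOC}, 2016.
\bibitem{Renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. \emph{J. Symbolic Comput.}, 13, 1992.
\bibitem{SHS} I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{TKZ} R. Tang, T. Kolda, and A. R. Zhang. Tensor decomposition with unaligned observations. arXiv:2410.14046, 2024.
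\bibitem{WY} D. P. Woodruff and T. Yasuda. Improved algorithms for low rank approximation from sparsity. In \emph{SODA}, 2022.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary materials}\end{center}

\section{Proof of Proposition~\ref{prop:graph}}\label{app:graph}

\begin{proof}
In this proof, error means the unnormalized sum of squared residuals. The vertex and edge subjects are called graph subjects. Their observations have sum of squares $U$.

\emph{One component.} We first show that every fit $(a)_i\xi(t)$ of the first feature of the graph subjects has error at least $\nu-\alpha(G)$. Discarding visits $4,\dots,m$ can only lower the error. The best multiple of a vector $y\ne0$ fits a unit vector $x$ with error $1-\langle x,y\rangle^2/\|y\|^2$, and the error is $1$ if $y=0$.

If $\xi(t_1)=0$, each vertex subject and each pair of edge subjects has error at least one, for a total of at least $\nu$. Otherwise, rescale so that $\xi(t_1)=1$, and put
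\[
z_{uv}=\frac1{1+\xi(u')^2+\xi(v'')^2}\in(0,1].
\]
With the best loadings, the subject of vertex $v$ has error $1-z_{vv}$, and the two subjects of edge $uv$ have total error $1+z_{uv}$. The least total error is therefore
\begin{equation}\label{eq:profile}
\nu-\sum_{v\in V}z_{vv}+\sum_{uv\in E}z_{uv}.
\end{equation}
Comparing denominators shows that $z_{uv}\ge z_{uu}z_{vv}$. The multilinear function $\sum_vx_v-\sum_{uv\in E}x_ux_v$ attains its maximum over $[0,1]^V$ at the indicator of a set $S$. Its value there is $|S|$ minus the number of edges inside $S$. Deleting one endpoint of each such edge leaves an independent set, so this value is at most $\alpha(G)$. Taking $x_v=z_{vv}$ proves the claim.

\emph{Part (i).} Take any rank-$R$ fit. We may assume that its error is at most $U$, because $\nu\le U$. Discard the features beyond the first $R$, so that $B$ is square. Let $A_0$ consist of the rows of $A$ for the calibration subjects, and put
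\[
W_l=\diag(\xi_1(t_l),\dots,\xi_R(t_l)),\qquad\Delta=\diag(0,1,\dots,R-1),\qquad\eta=\sqrt U/Y\le1/C_1 .
\]
The first two visits of the calibration subjects give
\[
BW_1A_0\T=Y(I+E_1),\qquad BW_2A_0\T=Y(\Delta+E_2),\qquad\|E_1\|,\|E_2\|\le\eta .
\]
For large $C_1$, the first identity shows that $B$, $W_1$ and $A_0$ are invertible. Hence
\[
B\,(W_2W_1^{-1})\,B^{-1}=(\Delta+E_2)(I+E_1)^{-1}=\Delta+O(\eta).
\]
The columns of $B$ are thus an eigenbasis of an $O(\eta)$ perturbation of $\Delta$, whose eigenvalues are simple. After permuting the components and rescaling each $b_r$ against $a_r$, we have $\|B-I\|\le C\eta\le1/2$.

The fitted feature vector of graph subject $i$ at time $t$ is $By_{it}$, where $y_{it}=((a_r)_i\xi_r(t))_{r\in[R]}$. The triangle inequality gives $\sum_{i,t}\|By_{it}\|^2\le4U$, so $\sum_{i,t}\|y_{it}\|^2\le16U$. Replacing $B$ by $I$ therefore moves the fit of the graph subjects by at most $C\eta\sqrt U$ in norm, and raises its error by at most $C\eta U$. After this replacement, the first feature is fitted by $(a_1)_i\xi_1(t)$. By the first step, the original error is at least $\nu-\alpha(G)-C\eta U$. The constant $C$ does not depend on $C_1$, so (i) holds for large $C_1$.

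\emph{Part (ii).} Take $b_r=e_r$. Let $\xi_1$ be the selector, and for $r\ge2$ let $\xi_r$ be the interpolant of $e_1+(r-1)e_2$. Give calibration subject $r$ the loading $Y$ on component $r$, and give each graph subject its least squares loading on component $1$. Set all other loadings to zero. Since $\xi_1(t_1)=1$, the least squares loadings are at most one in absolute value. Thus $\|a_r\|^2\le U+Y^2\le\|\bcX\|^2$, and the point is feasible.

The calibration subjects are fitted exactly. The graph subjects have error \eqref{eq:profile}, because $\xi_1$ vanishes at $t_4,\dots,t_m$. For $v\in S$ we have $z_{vv}=1$. Every edge has an endpoint outside $S$, so $z_{uv}\le D^{-2}$ on edges. The error is at most $\nu-|S|+|E|/D^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

\begin{proof}
The reference times depend only on $m$, so the $R$ calibration interpolants have norm at most $C$ for both kernels. It remains to construct a selector of $S$. By \eqref{eq:times}, all delays lie in $[w/(2k),w)$. Delays from different groups differ by at least $w/(2k)$, and distinct delays in one group differ by at least $w/(2kQ)$. Different windows are at distance at least $w$.

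\emph{Radial kernel.} Let $Z=\{s_2,\dots,s_m\}\cup\{v',v'':v\in S\}$. This is a subset of $[1/m,1]$ with fewer than $K=2k+m$ elements. Define
\[
\xi(t)=e^{-t^2}(1+\Gamma t)\prod_{z\in Z}\Big(1-\frac tz\Big),\qquad\Gamma=3mDQ\Big(\frac{2k}w\Big)^K .
\]
Then $\xi(t_1)=\xi(0)=1$, and $\xi$ vanishes on $Z$. Let $t\in\{v',v''\}$ with $v\notin S$. Since $S$ has at most one vertex in the group of $v$, all but at most one of the points $z\in Z$ satisfy $|t-z|\ge w/(2k)$. The exceptional point satisfies $|t-z|\ge w/(2kQ)$. Using $|1-t/z|\ge|t-z|$ and $1/m\le t\le1$, we obtain
\[
|\xi(t)|\ge\frac13\cdot\frac\Gamma m\cdot\frac1Q\Big(\frac w{2k}\Big)^K=D .
\]
The polynomial factor has degree at most $K$, and the absolute values of its coefficients sum to at most $(1+\Gamma)(1+m)^K$. By \eqref{eq:radnorm} and $k/w\ge6k$,
\[
\|\xi\|_\cH\le(1+\Gamma)(1+m)^K\sqrt{K!}\le DQ\,(k/w)^{C_3k}.
\]

\emph{Bernoulli kernel.} Let $\varphi(x)=\max(1-x^2,0)^2$, which has a Lipschitz derivative, and let $\sigma=w/(4kQ)$. Define
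\[
\xi(t)=\varphi(mt)+D\sum_{v\notin S}\Big[\varphi\Big(\frac{t-v'}\sigma\Big)+\varphi\Big(\frac{t-v''}\sigma\Big)\Big].
\]
The reference times and the vertex times are pairwise at least $2\sigma$ apart, and $\varphi(mt)=0$ for $t\ge s_2$. Hence the supports of the terms have disjoint interiors, $0\le\xi\le D$, and $\xi$ is a $D$-selector of $S$. There are at most $2kQ$ narrow bumps, so \eqref{eq:bernorm} gives
\[
\|\xi\|_\cH^2\le2D^2+C\big(m^3+D^2kQ\,\sigma^{-3}\big)\le CD^2(kQ)^4w^{-3}.\qedhere
\]
\end{proof}

\section{Proofs of Corollary~\ref{cor:random} and Theorem~\ref{thm:kernels}}\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Take the instance from the proof of Theorem~\ref{thm:lower}, say with $n_0$ subjects, and round its delays to the grid. Functions in the unit ball are $C$-Lipschitz, so every feasible fit moves by at most $C\lambda\kappa^{-3}$ in norm. As in \eqref{eq:perturb}, $\OPT_\lambda$ changes by at most $C\kappa^{-2}$, which is at most $\eps$ for large $\kappa$.

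Now draw $n_0$ batches, each of $(2\kappa^3)^m\lceil\log(10n_0)\rceil$ subjects with random delays. A random subject has a given rounded set of times with probability at least $(2\kappa^3)^{-m}$. With probability at least $9/10$, the $i$th batch therefore contains a subject with the times of the $i$th rounded subject, for every $i$. Copy the observations to one such subject in each batch, and give all other subjects zero observations. Zero subjects change neither $\|\bcX\|$ nor $\OPT_\lambda$, and the input length remains $(N\kappa)^{O(1)}$.

The algorithm now returns a $2\eps$-estimate for the original instance with probability at least $2/3-1/10>1/2$. By \eqref{eq:cond}, a majority vote over a constant number of repetitions decides the formula with probability at least $2/3$. The running time is bounded as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernels}]
Let $\mathcal A\subseteq\cH$ be the space of analytic functions in the statement. Fix $k$. We write $C_k$ for constants that may depend on $k$, $w$ and the kernel, but not on $N$.

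\emph{Choice of times.} Given finitely many linear functionals on $\mathcal A$, take linearly independent $f_1,f_2$ in their common null space. Their Wronskian $f_1f_2'-f_1'f_2$ is analytic and not identically zero. Hence every open subinterval of $(0,1)$ contains a rational $z$ for which $f\mapsto f(z)$ and $f\mapsto f'(z)$ are linearly independent modulo the given functionals. By induction, we find rational interior points
\[
t_l\in I_l\ \ (l\in[m]),\qquad z_1,\dots,z_k\in I_2,\qquad z_{k+1},\dots,z_{2k}\in I_3
\]
such that the $m+4k$ functionals $f(t_l)$, $f(z_h)$ and $f'(z_h)$ are linearly independent. Choose a subspace $\mathcal A_0$ of dimension $m+4k$ on which they remain independent.

\emph{Selectors.} By continuity, there is a rational $\sigma\in(0,1)$ such that each interval $[z_h,z_h+\sigma]$ lies in its window and the interpolation problem
\[
(\xi(t_1),\dots,\xi(t_m))\T=e_1,\qquad\xi(y_h)=0,\quad\xi'(y_h)=\Gamma\qquad(h\in[2k])
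\]
has a uniformly bounded solution operator on $\mathcal A_0$ for all $y_h\in[z_h,z_h+\sigma]$. For $\Gamma\ge1$, the solution satisfies $\|\xi\|_\cH\le C_k\Gamma$, and $|\xi''|\le C_k\Gamma$ on these intervals. Decrease $\sigma$ so that $C_k\sigma\le1$. Taylor's theorem then gives $|\xi(t)|\ge\Gamma|t-y_h|/2$ on the $h$th interval.

Use the graph of Section~\ref{sec:sat}, but give the vertex $v=(h,q)$ the times $v'=z_h+\sigma q/Q$ and $v''=z_{k+h}+\sigma q/Q$. An independent set $S$ of size $k$ has one vertex in each group. Taking its times as the $y_h$ and $\Gamma=2DQ/\sigma$ gives a $D$-selector of $S$. The calibration interpolants exist in $\mathcal A_0$ with norm at most $C_k$. Thus $S$ has $D$-cost at most $C_kDQ$.

\emph{Running time.} With $g=1$, we have $\rho\le(kQ)^2$ and $D\le3kQ$. Hence \eqref{eq:cond} holds for $\kappa=C_kQ^6$ and $\eps=1/\kappa$, and the instance has length at most $C_kQ^3$. The finitely many rational constants above are built into the reduction, so the kernel is never evaluated. An algorithm running in time $\poly$ would decide the formula in time $C_kN^{C}Q^{C}$, where $C$ does not depend on $k$. Since $Q\le3^{N/k+1}$, this contradicts ETH for large fixed $k$.

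\emph{Stationary kernels.} The map $t\mapsto(\cos\omega t,\sin\omega t)\in L^2(\pi)^2$ is a feature map for $\KK$. Therefore $\cH$ contains the entire function $t\mapsto\int_J\cos(\omega t)\,d\pi(\omega)$ for every bounded Borel set $J$. If $\pi$ has infinite support, there are infinitely many disjoint such sets of positive measure. The corresponding functions are linearly independent on $[0,1]$, by analytic continuation and the uniqueness of Fourier transforms.
\end{proof}

\end{document}
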